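\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\rm KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\upshape(\Roman*)}

\title{Sharp Performance Bounds for Entropy Control in LLM-RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy bonuses are a standard way to keep a policy gradient method exploring.
For reinforcement learning with language models (LLM-RL), \citet{shen2025} bounded the suboptimality of an $\epsilon$-stationary point of the entropy-regularized objective by an optimization error plus a bias.
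With vocabulary $\gA$ and response length $H$, the constant in that optimization error is at least $|\gA|^{H+1}$ for every policy.
In this work, we remove this factor and determine the true worst case.
For a single query with $j$ optimal responses of probability at least $p$ each, the optimization error is $\sqrt{H/j}\,\epsilon/p$, however small the other probabilities are.
Adding an explicit bias term gives a bound that is attained within a factor of $5$, and is asymptotically exact.
We then analyze the clamped entropy bonus of AEnt, a question left open in the same paper.
At a fixed $p$, a per-token bonus has a bias logarithmic in $H$, whereas the regularized objective has a bias linear in $H$.
Clamping, however, can increase the worst-case bias. We compute the increase exactly and remove it with a simple reweighting.
\end{abstract}

\section{Introduction}

Policy gradient methods are the main tool for training language models from rewards. They learn only from the responses that they sample, so they stall when the policy concentrates too early. The classical remedy is to add $\lambda$ times the entropy of the policy to the objective \citep{williams1991,mnih2016}. To judge this remedy, one needs to know how much reward can still be missing once the regularized gradient is small.

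\citet[Proposition 2]{shen2025} gave such a guarantee for softmax policies on the token-level MDP. If the regularized gradient has norm at most $\epsilon$, the suboptimality on a query with $K$ optimal responses is at most
\begin{equation}\label{eq:shen}
\frac{\epsilon^2}{2\lambda C_\lambda}+\lambda\log\frac{|\gA|^H}{K}.
\end{equation}
The second term grows with the response space. This motivated AEnt, a method that computes the entropy over the most probable tokens only.

However, the constant $C_\lambda$ involves the least likely tokens of the whole response tree, and it never exceeds $|\gA|^{-H-1}$. The bound \eqref{eq:shen} is therefore vacuous unless $\epsilon$ is exponentially small in $H$, even for a model that often produces an optimal response. Moreover, it comes without a lower bound, and it does not cover AEnt.

In this work, we compare the policy directly with the optimal responses that it can already generate, and we never estimate its distance to the regularized optimum. We make two contributions.
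\begin{itemize}
\item \textbf{The worst case of entropy regularization.} Under the same hypothesis as \eqref{eq:shen}, we prove a bound whose constant involves only the probabilities of optimal responses (Theorem~\ref{thm:main}), together with a matching lower bound (Theorem~\ref{thm:lower}). No Polyak--{\L}ojasiewicz (PL) inequality for the regularized objective can give such a constant (Proposition~\ref{prop:pl}). For binary rewards, the new bound yields an iteration complexity with no assumption on the iterates (Corollary~\ref{cor:rate}).
\item \textbf{A theory of the clamped entropy.} We extend the bound to the update direction of AEnt (Theorem~\ref{thm:aent}) and find its exact worst-case bias (Theorem~\ref{thm:aentlower}). The results separate two ingredients of the method: applying the bonus per token, and discarding the tail of the vocabulary.
\end{itemize}

\subsection{Related works}

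\textbf{Gradient domination for softmax policies.}
\citet{mei2020} proved the two basic inequalities. Without regularization, the constant depends on the probabilities of optimal actions; see \citet{klein2024} and \citet[Proposition 1]{shen2025} for finite horizons. With entropy regularization, a PL inequality holds whose constant contains the squared \emph{minimum} action probability. The bound \eqref{eq:shen} adapts the second inequality, and the minimum remains in the recent analyses of \citet{labbi2026a,labbi2026b}. We show that the first kind of dependence suffices in the regularized case too. Our starting identity is a form of the performance difference lemma \citep{kakade2002}, whose regularized versions are well known \citep{nachum2017,lan2023}. What is new is the resulting bounds and their optimality.

\textbf{Coverage in post-training.}
Softmax policy gradient can take exponential time \citep{li2023}. \citet{huang2026} show that the probability of the optimal responses can collapse during training even when it starts large, and they prevent this by resetting the KL reference. \citet{mousavi2026} study the limits that the base model imposes on linear autoregressive policies. These works concern training dynamics. Our theorems concern every approximately stationary point, however it was reached.

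\textbf{Entropy bias.}
The bias of the \emph{exact} regularized optimum decays exponentially in $1/\lambda$ \citep{weed2018,muller2024}. Theorem~\ref{thm:main}(III) gives such a decay at approximately stationary points. The Lambert-type constant below comes from an elementary calculation with Gibbs distributions, for which we claim no priority. \citet{schulman2017} distinguished the per-token bonus from the gradient of the regularized objective and compared the two empirically. We know of no earlier performance bound for the clamped bonus.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix the model, which is that of \citet{shen2025}, and define the function that measures the bias.

\textbf{Token-level MDP.}
Let $n=|\gA|\ge2$, $H\ge2$ and $N=n^H$. A query is drawn uniformly from a finite set $\gD$. A state consists of a query and the tokens generated so far, so different queries have disjoint states. We fix a query $s_0$ and identify its states $\gS(s_0)$ with the token sequences of length less than $H$. A response $y=(a_0,\dots,a_{H-1})\in\gA^H$ passes through states $s_0,\dots,s_{H-1}$ and has return $R(y)=\sum_t r(s_t,a_t)$, where $r\in[0,1]$. An \emph{outcome reward} is paid at the last token only, so its return is an arbitrary function $R:\gA^H\to[0,1]$.

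The policy is the softmax $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$, usually written $\pi$. We write $\pi(v)$ for the probability that the response to $s_0$ begins with $v$. Every strictly positive distribution on $\gA^H$ arises from such a policy. Let $\gY^*$ be the set of maximizers of $R$, and put
\[
K=|\gY^*|,\qquad P=\pi(\gY^*),\qquad
\Delta=V^{\pi^*}(s_0)-V^{\pi_\theta}(s_0)=\max R-\E_\pi R .
\]
If $K=N$ then $\Delta=0$, so we assume $K<N$. All norms are Euclidean.

\textbf{Entropy-regularized RL.}
Let $\gH$ denote Shannon entropy, so that $\gH(\pi)\le\log N$ is the entropy of the response to $s_0$. The objective $V_\lambda^{\pi_\theta}(\gD)$ is the average over queries of $\E_\pi R+\lambda\gH(\pi)$. For $\lambda>0$ it is maximized by $\pi_\lambda^*(y)\propto e^{R(y)/\lambda}$. In this notation, the constant in \eqref{eq:shen} is
\begin{equation}\label{eq:C}
C_\lambda=\frac{1}{|\gD|^2\,|\gS(s_0)|}\min_{s\in\gS(s_0)}\frac{\big(\pi(s)\min_a\pi(a|s)\big)^2}{\pi^*_\lambda(s)} .
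\end{equation}
Taking $s=s_0$ and using $|\gS(s_0)|\ge n^{H-1}$ gives $C_\lambda\le n^{-H-1}/|\gD|^2$.

\textbf{The bias function.}
For real $\nu>1$ and $x,z\in(0,1]$, define
\[
\psi_\nu(x)=(1-x)\log\frac{(\nu-1)x}{1-x},\qquad \Phi_\nu(z)=\max_{z\le x\le1}\psi_\nu(x),
\]
with $\psi_\nu(1)=0$. Let $W_\nu>0$ solve $W_\nu e^{W_\nu+1}=\nu-1$. Then $0\le\Phi_\nu\le W_\nu<\log\nu$ by Lemma~\ref{lem:phi}.

\section{A sharp theory of the entropy effect in LLM-RL}\label{sec:main}

In this section, we bound the suboptimality of approximately stationary points and show that the bound is optimal. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Bounds for entropy-regularized methods]\label{thm:main}
Let $\lambda\ge0$ and $\|\nabla V_\lambda^{\pi_\theta}(\gD)\|\le\epsilon$. For every query $s_0$, the following hold.
\begin{enumerate}
\item If $j\ge1$ optimal responses each have probability at least $p>0$, then
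\[
\Delta\le\frac{|\gD|\sqrt H}{p\sqrt j}\,\epsilon+\lambda\,\Phi_{N/j}(jp).
\]
\item With $c=\big(\sum_{y\in\gY^*}\pi(y)^2\big)^{1/2}\ge P/\sqrt K$,
\[
\Delta\le\frac{|\gD|\sqrt H}{c}\,\epsilon+\lambda\gH(\pi).
\]
\item If $\lambda>0$ and $R\le\max R-\gamma$ outside $\gY^*$, then for every $\alpha\in(0,1)$,
\[
\Delta\le\frac1{1-\alpha}\Big(\frac{|\gD|\sqrt{KH}}{P}\,\epsilon+\lambda Ne^{-1-\alpha\gamma/\lambda}\Big).
\]
\item If $\lambda>0$, then
\[
\Delta\le\frac{1}{2|\gS(s_0)|}\cdot\frac{\epsilon^2}{2\lambda C_\lambda}+\lambda\big(\gH(\pi)-\log K\big).
\]
\end{enumerate}
\end{theorem}

Part (I) is the main result. One optimal response of constant probability already makes the coefficient of $\epsilon$ of order $|\gD|\sqrt H$. With $j=K$, the bias is strictly below that of \eqref{eq:shen}. Part (II) does not involve the vocabulary: the bias is at most $\lambda$ times the entropy that the policy actually has. Part (III) makes the bias exponentially small in $\gamma/\lambda$. Part (IV) shows that Theorem~\ref{thm:main} improves \eqref{eq:shen} on \emph{every} instance, by a factor of at least $2n^{H-1}$ in the first term.

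Tuning the constant of a PL inequality could not have given part (I).

\begin{proposition}[Limit of PL inequalities]\label{prop:pl}
Let $|\gD|=1$ and $\lambda>0$, and fix any reward. There are non-optimal softmax policies converging to $\pi_\lambda^*$ along which
\[
\lim\frac{\|\nabla V_\lambda^{\pi_\theta}\|^2}{2\lambda\big(V_\lambda^{\pi_\lambda^*}-V_\lambda^{\pi_\theta}\big)}\le n^{-H}.
\]
\end{proposition}

Next we turn to lower bounds. Take $|\gD|=1$. Let $\Gamma$ be the supremum of $\Delta$ over all outcome rewards and softmax policies such that $\|\nabla V_\lambda^{\pi_\theta}\|\le\epsilon$ and some $j$ optimal responses each have probability at least $p$. Write the bound of Theorem~\ref{thm:main}(I) as
\begin{equation}\label{eq:U}
U=E+\lambda\Phi_{N/j}(jp),\qquad E=\frac{\sqrt H}{p\sqrt j}\,\epsilon .
\end{equation}

\begin{theorem}[Optimality of the bound]\label{thm:lower}
Suppose that $2j\le n^{\lfloor H/2\rfloor}$, $2/N\le p\le1/(4j)$, $E\le1/2$, $0\le\lambda\log N\le1/6$ and $U>0$.
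\begin{enumerate}
\item We have $U/5\le\Gamma\le U$. If $\epsilon=0$, then $\Gamma=U$.
\item For fixed $j$ and $p$, we have $\Gamma/U\to1$ along any sequence of such parameters with $n\to\infty$, $H\to\infty$ and $E\to0$.
\end{enumerate}
\end{theorem}

Since $\Delta\le1$ for outcome rewards, the conditions on $E$ and $\lambda\log N$ only ask that the terms of the bound be below a constant.

\textbf{At a given coverage, entropy does not improve the worst case.}
Theorem~\ref{thm:lower} confirms that a bias of order $\lambda H\log n$ does occur, as \citet{shen2025} argued from the upper bound. It also shows that the worst-case coefficient of $\epsilon$ is asymptotically the same with and without regularization. The $\epsilon^2$ in \eqref{eq:shen} is thus not a gain in this sense. In fact a quadratic bound follows from the linear one; see \eqref{eq:quad}. Finally, $E=\sqrt{jH}\,\epsilon/(jp)$, so the total mass $jp$ of the optimal responses does not by itself determine the constant.

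For verifiable rewards, the coverage can be controlled from the initialization.

\begin{corollary}[Iteration complexity]\label{cor:rate}
Suppose that $s_0$ has a $\{0,1\}$-valued outcome reward with $K$ correct responses. Run $\theta\leftarrow\theta+|\gD|\nabla V_\lambda^{\pi_\theta}(\gD)$, and let $P_T$ be the probability of a correct response after $T$ steps. If $0\le\lambda\log N\le P_0/2$, then for every $\delta>0$,
\[
1-P_T\le\delta+\lambda\log N\qquad\text{whenever}\qquad T\ge64KH\Big(\frac1{P_0}+\frac1\delta\Big).
\]
\end{corollary}

The number of steps depends neither on the vocabulary nor on the smallest probabilities of the initial model. The restriction to binary rewards matters, in view of the lower bound of \citet{huang2026}.

\section{AEnt: per-token entropy with token space clamping}\label{sec:aent}

In this section, we first bound the suboptimality of AEnt and then determine its worst-case bias. The proofs are in Appendix~\ref{app:aent}.

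\subsection{Bounds for the clamped entropy}

Fix $2\le k\le n$. At a state $s$, let $\gT_s$ consist of the $k$ most probable tokens, with ties broken arbitrarily. Let $m_s=\pi(\gT_s|s)\ge k/n$ be the retained mass, and let $\tilde\pi_s=\pi(\cdot|s)/m_s$ on $\gT_s$. AEnt averages $\gH(\tilde\pi_s)$ over states drawn from the sampling policy and does not differentiate their distribution. With on-policy sampling and exact, unnormalized advantages, its update direction is
\begin{equation}\label{eq:G}
G=\nabla V^{\pi_\theta}(\gD)+\frac{\lambda}{|\gD|}\sum_{s_0\in\gD}\ \sum_{s\in\gS(s_0)}\pi(s)\,\nabla\gH(\tilde\pi_s),
\end{equation}
where $V^{\pi_\theta}(\gD)$ is the unregularized objective and the sets $\gT_s$ are held fixed. For $k=n$ this is the usual per-token bonus, which differs from $\nabla V_\lambda^{\pi_\theta}(\gD)$. The \emph{mass-weighted} direction is \eqref{eq:G} with $m_s\nabla\gH(\tilde\pi_s)$ in place of $\nabla\gH(\tilde\pi_s)$. Define
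\[
b_{n,k}=\max_{1/k\le x\le1}\psi_k(x)\Big(1+\frac{n-k}{k-1}(1-x)\Big).
\]

\begin{theorem}[Bounds for AEnt]\label{thm:aent}
Let $\lambda\ge0$ and $\|G\|\le\epsilon$. Let $y^*$ be an optimal response with $\pi(y^*)\ge p>0$. Put $L=\log(1/p)$, and let $m$ be the smallest $m_s$ along $y^*$.
\begin{enumerate}
\item We have
\[
\Delta\le\frac{|\gD|\sqrt H}{p}\,\epsilon+\frac\lambda m\,H\Phi_k(p^{1/H})
\le\frac{|\gD|\sqrt H}{p}\,\epsilon+\frac\lambda m\,L\log\Big(1+\frac{kH}{L}\Big).
\]
\item We also have $\Delta\le|\gD|\sqrt H\,\epsilon/p+\lambda Hb_{n,k}$.
\item If the mass-weighted direction is used in place of $G$, then {\upshape(I)} holds with $m$ replaced by $1$.
\end{enumerate}
\end{theorem}

\textbf{A per-token bonus has a much smaller bias.}
Fix $p\le1/4$ and take $k=n$, so that $m=1$. The bias is then $O(\lambda\log(nH))$. For the regularized objective, Theorem~\ref{thm:lower} with $j=1$ gives a worst-case bias of $(1-p)\lambda H\log n+O(\lambda)$. As an illustration, take $n=1.5\times10^5$, $H=3072$, $\lambda=0.002$ and $p=1/4$. With $K=1$, the bias term of \eqref{eq:shen} is about $73$, while that of Theorem~\ref{thm:aent}(I) is below $0.06$.

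\subsection{The exact effect of clamping}

\begin{theorem}[Optimality of the AEnt bounds]\label{thm:aentlower}
Let $|\gD|=1$ and $\lambda>0$, and consider outcome rewards.
\begin{enumerate}
\item Let $k=n$, $E=\sqrt H\epsilon/p$ and $B=H\Phi_n(p^{1/H})$. Suppose that $n^{-\lfloor H/2\rfloor}\le2p\le1/2$, $E\le1/2$ and $\lambda(B+\log(nH))\le1/2$. The supremum of $\Delta$ under the hypotheses of Theorem~\ref{thm:aent} lies between $(E+\lambda B)/5$ and $E+\lambda B$. It equals $\lambda B$ if $\epsilon=0$.
\item Fix $n,k,H$ and let $\lambda$ be sufficiently small. The supremum of $\Delta$ over all rewards and policies with $G=0$ is exactly $\lambda Hb_{n,k}$. For the mass-weighted direction it is exactly $\lambda HW_k$.
\item As $k\to\infty$, uniformly in $n\ge k$, we have $b_{n,k}=(1+o(1))\frac nk\log k$.
\end{enumerate}
\end{theorem}

\textbf{Clamping can increase the bias.}
One might expect \eqref{eq:shen} to hold for AEnt with $k$ in place of $|\gA|$. Parts (II) and (III) show that this is false. For a large vocabulary, discarding a fixed fraction $\rho$ of the tokens multiplies the worst-case bias by $1/(1-\rho)$ asymptotically. The cause is the renormalization, which turns the coefficient $\lambda$ at a state into $\lambda/m_s$. The worst cases put substantial mass on discarded tokens. When that mass is negligible, Theorem~\ref{thm:aent}(I) gives the intended dependence on $k$. The mass-weighted direction gives it for every policy.

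\section{Conclusion and future directions}

We determined how much reward an approximately stationary point of entropy-regularized LLM-RL can lose, in terms of the probabilities of its optimal responses. We also found the exact worst-case bias of the clamped bonus. The results concern tabular softmax policies and exact gradients, and we report no experiments. When every optimal response is exponentially unlikely, the coefficient of $\epsilon$ is exponentially large, and Theorem~\ref{thm:lower} shows that this is unavoidable in the tabular model. It remains open whether parameter sharing removes this obstacle. We also do not claim that training is attracted to the worst cases of Theorem~\ref{thm:aentlower}, and the dynamics of AEnt remain to be analyzed.

\appendix
\section{Appendix}

\subsection{Notation omitted in Section~\ref{sec:prelim}}

We write $sa$ for the sequence $s$ followed by $a$, and $v\preceq y$ if $v$ is a prefix of $y$. For a distribution $q$ on responses, $q(v)$ is the probability of the prefix $v$, and $q_s=q(\cdot|s)$. For $u:\gA^H\to\mathbb R$, put
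\[
\bar u(v)=\E_\pi[u(y)\mid v\preceq y],\qquad
g[u]_{s,a}=\pi(sa)\big(\bar u(sa)-\bar u(s)\big).
\]
The map $u\mapsto g[u]$ is linear and vanishes on constants. The \emph{oscillation} of $u$ is $\max u-\min u$. We also use
\begin{gather*}
\Lambda_\nu(x)=\log\frac{(\nu-1)x}{1-x},\qquad x_\nu=\frac1{1+W_\nu},\qquad
\beta(y)=\log\pi(y)+\gH(\pi),\\
\phi(s,a)=\frac{\mathbf 1\{a\in\gT_s\}}{m_s}\big(\log\tilde\pi_s(a)+\gH(\tilde\pi_s)\big),\qquad
\tilde\beta(y)=\sum_{t=0}^{H-1}\phi(s_t,a_t).
\end{gather*}
For the mass-weighted direction, the factor $1/m_s$ is dropped from $\phi$.

\subsection{Preliminary lemmas}

\begin{lemma}[Gradients]\label{lem:grad}
We have $\E_\pi\beta=\E_\pi\tilde\beta=0$. The coordinates of $\nabla V_\lambda^{\pi_\theta}(\gD)$ that belong to $s_0$ form the vector $g[R-\lambda\beta]/|\gD|$. Those of $G$, or of the mass-weighted direction, form the vector $g[R-\lambda\tilde\beta]/|\gD|$.
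\end{lemma}
\begin{proof}
We have $\partial_{\theta_{s,a}}\log\pi(y)=\mathbf 1\{sa\preceq y\}-\pi(a|s)\mathbf 1\{s\preceq y\}$. Hence $\nabla\E_\pi u=g[u]$ for every fixed $u$. Since $\sum_y\nabla\pi(y)=0$, it follows that $\nabla\gH(\pi)=-g[\log\pi]=-g[\beta]$. Clearly $\E_\pi\beta=0$.

Next, $\sum_a\pi(a|s)\phi(s,a)=0$ at every state. So $\E_\pi\tilde\beta=0$, and the conditional mean of $\tilde\beta$ given a prefix is the sum of $\phi$ along that prefix. This gives $g[\tilde\beta]_{s,a}=\pi(sa)\phi(s,a)$. Finally, $\gH(\tilde\pi_s)$ depends only on the logits $\theta_{s,a}$ with $a\in\gT_s$, and for these
\[
\partial_{\theta_{s,a}}\gH(\tilde\pi_s)=-\tilde\pi_s(a)\big(\log\tilde\pi_s(a)+\gH(\tilde\pi_s)\big)=-\pi(a|s)\phi(s,a).
\]
Multiplying by $m_s$ gives the mass-weighted case.
\end{proof}

\begin{lemma}[Comparison with another distribution]\label{lem:compare}
For every function $u$ and every distribution $q$ on $\gA^H$,
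\begin{equation}\label{eq:cmp1}
\E_qu-\E_\pi u\le\sqrt H\,\|q/\pi\|\,\|g[u]\|,\qquad\text{where }\|q/\pi\|^2=\sum_y\frac{q(y)^2}{\pi(y)^2}.
\end{equation}
If $q$ is strictly positive, then also
\begin{equation}\label{eq:cmp2}
\E_qu-\E_\pi u\le\sqrt{M_q\KL(q\|\pi)}\,\|g[u]\|,\qquad\text{where }M_q=\max_s\frac{q(s)}{\min_a\pi(sa)^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $w(v)=q(v)/\pi(v)$. Telescoping along $y$ gives $u(y)-\E_\pi u=\sum_{sa\preceq y}g[u]_{s,a}/\pi(sa)$. Averaging over $y\sim q$, we get
\begin{equation}\label{eq:identity}
\E_qu-\E_\pi u=\sum_{s,a}w(sa)\,g[u]_{s,a}.
\end{equation}
The ratio $w(v)$ is a weighted average of the $w(y)$ with $v\preceq y$, so $w(v)^2\le\sum_{y\succeq v}w(y)^2$. Each response has $H$ nonempty prefixes. Hence $\sum_{s,a}w(sa)^2\le H\|q/\pi\|^2$, and Cauchy--Schwarz gives \eqref{eq:cmp1}.

Since $\sum_ag[u]_{s,a}=0$, we may replace $w(sa)$ in \eqref{eq:identity} by
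\[
w(sa)-w(s)=\frac{q(s)\big(q_s(a)-\pi_s(a)\big)}{\pi(sa)}.
\]
A vector $\xi$ with zero sum satisfies $\|\xi\|^2\le\|\xi\|_\infty\|\xi\|_1\le\frac12\|\xi\|_1^2$. Pinsker's inequality $\frac12\|q_s-\pi_s\|_1^2\le\KL(q_s\|\pi_s)$ and the chain rule for relative entropy \citep{cover2006} now give
\[
\sum_{s,a}\big(w(sa)-w(s)\big)^2\le M_q\sum_sq(s)\KL(q_s\|\pi_s)=M_q\KL(q\|\pi).
\]
Cauchy--Schwarz gives \eqref{eq:cmp2}.
\end{proof}

\begin{lemma}[The bias function]\label{lem:phi}
Let $\nu>1$.
\begin{enumerate}
\item The function $\psi_\nu$ increases up to $x_\nu>1/\nu$ and then decreases. Moreover $x_\nu\Lambda_\nu(x_\nu)=1$ and $\psi_\nu(x_\nu)=W_\nu<\log\nu$. In particular $\Phi_\nu(z)=\psi_\nu(\max\{z,x_\nu\})$.
\item The function $t\mapsto\Phi_\nu(e^{-t})$ is concave on $(0,\infty)$ and is at most $t\log(1+\nu/t)$.
\item Let $\mu$ be a positive distribution on $M$ points, and let $q$ be uniform on a subset $\gB$ of size $j<M$. Then $\gH(\mu)+\E_q\log\mu\le\psi_{M/j}(\mu(\gB))$.
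\end{enumerate}
\end{lemma}
\begin{proof}
(I) The derivative $\psi_\nu'(x)=1/x-\Lambda_\nu(x)$ is strictly decreasing. With $w=(1-x)/x$, it vanishes exactly when $we^{w+1}=\nu-1$, that is, at $x_\nu$. There $\psi_\nu=(1-x)/x=W_\nu$. Also $\nu=1+W_\nu e^{W_\nu+1}>e^{W_\nu}>1+W_\nu$, which gives both inequalities.

(II) Put $x=e^{-t}$. While $x>x_\nu$, the derivative in $t$ is $x\Lambda_\nu(x)-1$, which decreases to $0$ as $x$ decreases to $x_\nu$. After that the function is constant. This proves concavity. For $0<t'\le t$,
\[
\psi_\nu(e^{-t'})=(1-e^{-t'})\log\frac{\nu-1}{e^{t'}-1}\le t'\log\Big(1+\frac\nu{t'}\Big)\le t\log\Big(1+\frac\nu t\Big).
\]

(III) Let $x=\mu(\gB)$. As in Fano's inequality, making $\mu$ uniform inside and outside $\gB$ can only increase its entropy. So $\gH(\mu)\le x\log\frac jx+(1-x)\log\frac{M-j}{1-x}$. Jensen's inequality gives $\E_q\log\mu\le\log\frac xj$. The two right-hand sides add up to $\psi_{M/j}(x)$.
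\end{proof}

The next lemma is used in both lower bounds. It spreads a loss over many steps so that the gradient stays small.

Let $1\le h_0<H$, $h=H-h_0$ and $\eta\in(0,1]$. Call $\pi$ an \emph{$(h_0,\eta)$-chain policy} if there are responses $y_1,\dots,y_j$, with distinct prefixes $v_1,\dots,v_j$ of length $h_0$, such that:
\begin{itemize}
\item $\pi(y_i)=p$ for each $i$;
\item for each $i$ and each of the last $h$ positions, the responses that first differ from $y_i$ at that position have equal probabilities, with sum $\eta p/h$.
\end{itemize}

\begin{lemma}[Chain policies]\label{lem:chain}
Let $\pi$ be an $(h_0,\eta)$-chain policy. Let $E$ be as in \eqref{eq:U}, and let $\kappa=\sqrt{h(n-1)/(Hn)}$. There is a function $u:\gA^H\to[0,E/\eta]$, maximized at every $y_i$, with
\[
\|g[u]\|\le\epsilon,\qquad u(y_i)-\E_\pi u=\frac{\kappa E}{1+\eta}.
\]
\end{lemma}
\begin{proof}
Put $d=\kappa E/\eta$. Let $u=d$ on each $y_i$, let $u=0$ on the other extensions of each $v_i$, and let $u=d/(1+\eta)$ elsewhere. Since $\pi(v_i)=(1+\eta)p$, we have $\bar u(v)=d/(1+\eta)$ for every $v$ of length at most $h_0$. This gives the value of $u(y_i)-\E_\pi u$. It also shows that $g[u]$ vanishes at states of length less than $h_0$.

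Below a state of length at least $h_0$ that is not a prefix of any $y_i$, the function $u$ is constant, so $g[u]$ vanishes there too. This leaves $jh$ states. At such a state $s$, each of the $n-1$ tokens that leave $y_i$ has coordinate $-\eta p\bar u(s)/(h(n-1))$. The coordinates at $s$ sum to zero, so the remaining token has coordinate $\eta p\bar u(s)/h$. As $0\le\bar u(s)\le d$,
\[
\|g[u]\|^2\le jh\cdot\frac n{n-1}\Big(\frac{\eta pd}h\Big)^2=\frac{jp^2E^2}H=\epsilon^2.\qedhere
\]
\end{proof}

\subsection{Proofs omitted in Section~\ref{sec:main}}\label{app:main}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $u=R-\lambda\beta$. By Lemma~\ref{lem:grad}, $\|g[u]\|\le|\gD|\epsilon$ and $\E_\pi u=\E_\pi R$. For any $q$ supported on $\gY^*$, \eqref{eq:cmp1} gives
\begin{equation}\label{eq:master}
\Delta\le|\gD|\sqrt H\,\|q/\pi\|\,\epsilon+\lambda\big(\gH(\pi)+\E_q\log\pi\big).
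\end{equation}

(I) Let $q$ be uniform on the set $\gB$ of the $j$ given responses. Then $\|q/\pi\|\le1/(p\sqrt j)$. By Lemma~\ref{lem:phi}(III), the last bracket in \eqref{eq:master} is at most $\psi_{N/j}(\pi(\gB))\le\Phi_{N/j}(jp)$. This proves (I).

The same bracket is also at most $\log(N/j)-\log(1/\pi(\gB))$. For $\lambda>0$, the inequality $x-\lambda t\le x^2/(4\lambda t)$, valid for $t>0$, then gives the quadratic form
\begin{equation}\label{eq:quad}
\Delta\le\frac{|\gD|^2H\,\epsilon^2}{4\lambda jp^2\log(1/\pi(\gB))}+\lambda\log\frac Nj .
\end{equation}

(II) Let $q(y)=\pi(y)^2/c^2$ on $\gY^*$. Then $\|q/\pi\|=1/c$ and $\E_q\log\pi\le0$. The bound $c\ge P/\sqrt K$ is Cauchy--Schwarz.

(III) Let $q=\pi(\cdot|\gY^*)$, and let $q'$ be $\pi$ conditioned on the complement of $\gY^*$. Then $\|q/\pi\|=\sqrt K/P$ and $\E_q\log\pi=\log P-\gH(q)$. The chain rule for entropy gives
\[
\gH(\pi)+\E_q\log\pi=(1-P)\Big(\log\frac P{1-P}+\gH(q')-\gH(q)\Big)\le(1-P)\log\frac N{1-P}.
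\]
Maximizing over $x>0$ shows that $x\log(N/x)\le tx+Ne^{-1-t}$ for every $t$. Take $x=1-P$ and $t=\alpha\gamma/\lambda$. Since $\gamma(1-P)\le\Delta$, the last term of \eqref{eq:master} is at most $\alpha\Delta+\lambda Ne^{-1-\alpha\gamma/\lambda}$. Rearranging proves (III).

(IV) Let $q=\pi_\lambda^*$ and $D=\KL(q\|\pi)$. We have
\[
\E_qR+\lambda\gH(q)=\lambda\log\sum_ye^{R(y)/\lambda}\ge\max R+\lambda\log K,
\qquad \E_q\beta=\gH(\pi)-\gH(q)-D.
\]
Hence $\E_qu\ge\max R+\lambda(\log K-\gH(\pi)+D)$, and \eqref{eq:cmp2} gives
\[
\Delta-\lambda\big(\gH(\pi)-\log K\big)\le|\gD|\epsilon\sqrt{M_qD}-\lambda D\le\frac{|\gD|^2M_q\,\epsilon^2}{4\lambda}.
\]
By \eqref{eq:C}, $|\gD|^2M_q=1/(|\gS(s_0)|C_\lambda)$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:pl}}
\begin{proof}
Let $\theta^*$ parameterize $\pi^*_\lambda$, and write $\pi=\pi_\lambda^*$. We have $V_\lambda^{\pi}-V_\lambda^{\pi_\theta}=\lambda\KL(\pi_\theta\|\pi)$. At $\theta^*$ this function has zero gradient, and its Hessian is $\lambda$ times the Fisher matrix. The Fisher matrix is block diagonal, with blocks $\pi(s)({\rm Diag}(\pi_s)-\pi_s\pi_s^\top)$.

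Some state $s$ of length $H-1$ has $\pi(s)\le n^{-(H-1)}$. Its block is positive semidefinite, has rank $n-1$, and has trace at most $\pi(s)(1-1/n)$. So the Fisher matrix has a unit eigenvector $\xi$ with eigenvalue $0<\sigma\le\pi(s)/n\le n^{-H}$. At $\theta^*+\alpha\xi$, the regularized gap is $\lambda\sigma\alpha^2/2+O(\alpha^3)$ and the squared gradient norm is $\lambda^2\sigma^2\alpha^2+O(\alpha^3)$. The ratio in the statement tends to $\sigma$ as $\alpha\to0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Theorem~\ref{thm:main}(I) gives $\Gamma\le U$. We use two constructions.

\emph{The bias term.} Let $\lambda>0$, $\nu=N/j$ and $x=\max\{jp,x_\nu\}$. Give probability $x/j$ and return $\lambda\Lambda_\nu(x)>0$ to each of $j$ responses. Give probability $(1-x)/(N-j)$ and return $0$ to each of the others. If $x=x_\nu$, then $\Lambda_\nu(x)=1+W_\nu\le1+\log N$. If $x=jp\le1/4$, then $\Lambda_\nu(x)\le\log N$. As $\log N>1$, the returns lie in $[0,1]$. The function $R-\lambda\beta$ is constant, so the gradient vanishes, and $\Delta=\lambda\psi_\nu(x)$. Thus
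\begin{equation}\label{eq:lb1}
\Gamma\ge\lambda\Phi_{N/j}(jp).
\end{equation}

\emph{The optimization term.} Let $1\le h_0<H$ satisfy $2j\le n^{h_0}$, and let $\max\{2E,1/H\}\le\eta\le1$. Take the $(h_0,\eta)$-chain policy that spreads its remaining mass $1-(1+\eta)jp\ge1/2$ evenly over the responses extending no $v_i$. There are at least $N/2$ of these, so each has probability in $[1/(2N),2/N]$. All response probabilities therefore lie in $[p/(H^2N),p]$. In particular, $\log\pi$ is maximized at every $y_i$ and has oscillation at most $\log(H^2N)\le3\log N$.

Take $u$ from Lemma~\ref{lem:chain}. Let $R$ be $u+\lambda\beta$, shifted to have minimum $0$. Then $R\le E/\eta+3\lambda\log N\le1$, and every $y_i$ is optimal. By Lemma~\ref{lem:grad}, the regularized gradient is $g[u]$, which has norm at most $\epsilon$. Hence
\begin{equation}\label{eq:lb2}
\Gamma\ge\frac{\kappa E}{1+\eta}+\lambda\big(\log p+\gH(\pi)\big).
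\end{equation}
The last bracket is nonnegative because $p$ is the largest probability.

(I) Take $h_0=\lfloor H/2\rfloor$ and $\eta=1$. Then $\kappa\ge1/2$, so $\Gamma\ge E/4$. With \eqref{eq:lb1} this gives $U\le5\Gamma$. If $\epsilon=0$, then \eqref{eq:lb1} gives $\Gamma=U$.

(II) Once $n\ge2j$, take $h_0=1$ and $\eta=\max\{2E,1/H\}$. Then $\eta\to0$ and $\kappa\to1$. Counting only the responses that extend no $v_i$ gives
\[
\gH(\pi)\ge\big(1-(1+\eta)jp\big)\log(N/2).
\]
Since $x_{N/j}\to0$, eventually $\Phi_{N/j}(jp)=\psi_{N/j}(jp)=(1-jp)\log N+O(1)$. So each term of \eqref{eq:lb2} is at least $1-o(1)$ times the corresponding term of $U$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
The parameters of different queries evolve independently, so we may take $|\gD|=1$. The method is then gradient ascent with unit step on $F=\E_\pi[R-\lambda\ell]=P+\lambda\gH(\pi)$, where $\ell(y)=\log\pi(y)$.

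We first bound the curvature. Let primes denote derivatives along a unit vector $\xi$ in parameter space. Then $\ell''(y)=-\sum_t{\rm Var}_{a\sim\pi_{s_t}}(\xi_{s_t,a})$. Each variance is at most $\frac12\|\xi_{s_t,\cdot}\|^2$, and the states along $y$ are distinct. Hence $-\frac12\le\ell''\le0$. Differentiating $\sum_y\pi(y)=1$ twice gives $\E_\pi\ell'^2=-\E_\pi\ell''\le\frac12$. Using $R-\lambda\ell\ge0$, we obtain
\[
F''=\E_\pi\big[(\ell'^2+\ell'')(R-\lambda\ell)\big]-\lambda\E_\pi\ell'^2\ge-\frac{F+\lambda}2\ge-1,
\]
because $\lambda\le\lambda\log N\le\frac12$ and $F\le\frac32$. So the values along the iterates satisfy $F_{i+1}\ge F_i+\frac12\|\nabla F_i\|^2$.

In particular $F_i\ge F_0\ge P_0$, which gives $P_i\ge F_i-\lambda\log N\ge F_i/2$. Since $\Delta=1-P_i$, Theorem~\ref{thm:main}(II) gives $\|\nabla F_i\|\ge P_i(1-F_i)/\sqrt{KH}$. Therefore
\[
F_{i+1}\ge F_i+\frac{F_i^2(1-F_i)_+^2}{8KH}.
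\]
Put $\omega=1/(32KH)$. While $F_i<\frac12$, we have $F_{i+1}\ge F_i+\omega F_i^2$, so $1/F_{i+1}\le1/F_i-\omega/2$. This phase lasts fewer than $64KH/P_0$ steps. Afterwards $e_i=(1-F_i)_+$ satisfies $e_{i+1}\le e_i-\omega e_i^2$, so $1/e_{i+1}\ge1/e_i+\omega$ as long as $e_{i+1}>0$. Thus $e_i\le\delta$ once at least $32KH/\delta$ further steps have been taken. Finally, $1-P_T\le e_T+\lambda\log N$.
\end{proof}

\subsection{Proofs omitted in Section~\ref{sec:aent}}\label{app:aent}

\subsubsection{Proof of Theorem~\ref{thm:aent}}
\begin{proof}
Apply \eqref{eq:cmp1} to $u=R-\lambda\tilde\beta$, with $q$ the point mass at $y^*$. By Lemma~\ref{lem:grad},
\begin{equation}\label{eq:aentmaster}
\Delta\le\frac{|\gD|\sqrt H}p\,\epsilon+\lambda\tilde\beta(y^*).
\end{equation}
If $a\notin\gT_s$, then $\phi(s,a)=0$. If $a\in\gT_s$, put $x=\tilde\pi_s(a)\ge\pi(a|s)$. Lemma~\ref{lem:phi}(III) with $j=1$ gives
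\begin{equation}\label{eq:step}
\phi(s,a)\le\psi_k(x)/m_s .
\end{equation}

(I) Let $z_t=\pi(a_t|s_t)$ along $y^*$. Since $\Phi_k$ is nonnegative and nonincreasing, $\phi(s_t,a_t)\le\Phi_k(z_t)/m$ in both cases. We have $\prod_tz_t\ge p$, so Jensen's inequality and Lemma~\ref{lem:phi}(II) give
\begin{equation}\label{eq:jensen}
m\,\tilde\beta(y^*)\le\sum_t\Phi_k(z_t)\le H\Phi_k(p^{1/H})\le L\log(1+kH/L).
\end{equation}

(II) If $x\le1/k$, the right side of \eqref{eq:step} is nonpositive. Suppose $x>1/k$. Some token of $\gT_s\setminus\{a\}$ has probability at most $m_s(1-x)/(k-1)$, and hence so does each discarded token. Summing over the $n-k$ discarded tokens gives
\[
\frac1{m_s}\le1+\frac{n-k}{k-1}(1-x).
\]
Thus $\phi(s,a)\le b_{n,k}$ in all cases, and $\tilde\beta(y^*)\le Hb_{n,k}$.

(III) For the mass-weighted direction, \eqref{eq:step} holds without the factor $1/m_s$. The proof of (I) then applies with $m=1$.
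\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:aentlower}}
\begin{proof}
The upper bounds in (I) and (II) follow from Theorem~\ref{thm:aent} and $\Phi_k\le W_k$. All the lower bounds use one family of policies.

\emph{Path policies.} Fix a response $y^*$, numbers $z_0,\dots,z_{H-1}\in[1/k,1)$, and $\tau\in(0,1)$. At the prefix of $y^*$ of length $t$, give weight $z_t$ to the next token of $y^*$. Give weight $(1-z_t)/(k-1)$ to each of $k-1$ other tokens, and weight $\tau(1-z_t)/(k-1)$ to each of the remaining $n-k$ tokens. Then normalize. At every other state, do the same with $1/k$ in place of $z_t$ and any choice of tokens. The sets $\gT_s$ are unambiguous. Along $y^*$, the retained masses $m_t$ satisfy
\[
\frac1{m_t}=1+\tau\,\frac{n-k}{k-1}(1-z_t)\le\frac nk .
\]
Off the path, $\tilde\pi_s$ is uniform and $\phi=0$. On the path, direct substitution shows that $\phi$ equals $\psi_k(z_t)/m_t\ge0$ for the token of $y^*$. It equals $-z_t\Lambda_k(z_t)/m_t\le0$ for the other retained tokens, and $0$ for the discarded ones. So $\tilde\beta$ is maximized at $y^*$, and its oscillation is at most
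\begin{equation}\label{eq:osc}
\tilde\beta(y^*)+\max_t\frac{z_t\Lambda_k(z_t)}{m_t},\qquad\text{where }\tilde\beta(y^*)=\sum_t\frac{\psi_k(z_t)}{m_t}.
\end{equation}
Let $u$ be any function maximized at $y^*$, and let $R$ be $u+\lambda\tilde\beta$ shifted to have minimum $0$. Then $y^*$ is optimal, and Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:real}
G=g[u],\qquad\Delta=u(y^*)-\E_\pi u+\lambda\tilde\beta(y^*).
\end{equation}
In each use it remains to check that $R\le1$.

(I) Here $k=n$ and $m_t=1$. Note that $z/(1-z)\le H$ implies $z\Lambda_n(z)\le\log(nH)$.

First take $u=0$ and $z_t=z=\max\{p^{1/H},x_n\}$ for all $t$. Then $\pi(y^*)\ge p$ and $\tilde\beta(y^*)=B$. If $z=x_n$, then $z\Lambda_n(z)=1\le\log(nH)$. Otherwise $z/(1-z)\le1/(4^{1/H}-1)\le H$. By \eqref{eq:osc}, $R\le\lambda(B+\log(nH))\le1$. By \eqref{eq:real}, $G=0$ and $\Delta=\lambda B$.

Next let $h_0=\lfloor H/2\rfloor$ and $h=H-h_0$, and take
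\[
z_t=(2p)^{1/h_0}\quad(0\le t<h_0),\qquad z_{h_0+i}=\frac{2h-i-1}{2h-i}\quad(0\le i<h).
\]
All of these lie in $[1/n,1)$. In the first group, $z_t/(1-z_t)\le1/(2^{1/h_0}-1)\le h_0/\log2\le H$. In the second, $z_t/(1-z_t)\le2h-1\le H$. The prefix of $y^*$ of length $h_0+i$ has probability $p(2-i/h)$, and the policy is uniform off the path. So this is an $(h_0,1)$-chain policy with $j=1$.

Take $u$ from Lemma~\ref{lem:chain}. By \eqref{eq:jensen}, $\tilde\beta(y^*)\le B$, so $R\le E+\lambda(B+\log(nH))\le1$. By \eqref{eq:real}, $\|G\|\le\epsilon$ and $\Delta\ge\kappa E/2\ge E/4$. The supremum is therefore at least $\max\{E/4,\lambda B\}\ge(E+\lambda B)/5$.

(II) Take $u=0$, and let every $z_t$ equal a maximizer in the definition of $b_{n,k}$. This maximizer is less than $1$, since $b_{n,k}>0=\psi_k(1)$. The quantity \eqref{eq:osc} is bounded uniformly in $\tau$, so $R\le1$ for all sufficiently small $\lambda$. We have $G=0$, and $\Delta=\lambda\tilde\beta(y^*)\to\lambda Hb_{n,k}$ as $\tau\to1$. For the mass-weighted direction the factors $1/m_t$ disappear, and $z_t=x_k$ gives $\Delta=\lambda HW_k$.

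(III) For $x\ge1/k$, the second factor in the definition of $b_{n,k}$ is at most $n/k$. Hence $b_{n,k}\le\frac nk\log k$. That factor is also at least $(1-x)\frac{n-1}{k-1}\ge(1-x)\frac nk$. For $k\ge3$, taking $x=1/\log k$ gives
\[
b_{n,k}\ge\frac nk\Big(1-\frac1{\log k}\Big)^2\log\frac{k-1}{\log k}=(1-o(1))\,\frac nk\log k.\qedhere
\]
\end{proof}

\end{document}
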